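# Multirotor Tracking of a Spherical Target with One Binary Pixel: Optimal Local Convergence Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how little visual information a multirotor needs to hold a prescribed view of a sphere with unknown radius and unknown constant acceleration. The camera is a finite set of body-fixed binary pixels, read once per frame. The model is noise-free, thrust and angular velocity are bounded, and yaw is free. We first show that a single pixel gives local exponential tracking and identifies the radius, provided that yawing sweeps the pixel across the desired silhouette. We then prove matching bounds for every deterministic controller, outside a null set of targets. The infimal number of frames per halving of the tracking error is 10 with one such pixel. It is 9 with two such pixels at different angles from the thrust axis, and no finite number of additional pixels lowers it. If the radius error must decay equally fast, the number is 13 in all these cases.

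## I. INTRODUCTION

Following a moving object from a prescribed viewpoint is a basic task in aerial inspection and filming. For a spherical object, the viewpoint is described by the bearing of its center and the angle that it subtends. Ning et al. [2] used this pair for motion estimation and showed that the target state, including its size, is observable when the observer has higher-order motion than the target. An extension to 3D bounding boxes appears in [3]. Jacinto and Cunha [1] designed an adaptive bearing-angle controller for a sphere with unknown radius and constant acceleration. It uses continuous real-valued measurements and their derivatives. Their theorem gives convergence from a compact set of initial conditions, with no rate and no identification of the unknown parameters.

Much coarser sensors are known to be useful. Scanning eyes with two analog photoreceptors have stabilized the yaw of a model aircraft [4], and a gimballed 24-pixel eye has been flown on a quadrotor [5]. Sign observations and binary sensors have been studied for linear systems [6], [7]. Recently, Yuceel, Liberzon and Mitra [8] obtained exponential localization of unstable linear systems from single-bit measurements.

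The closest quantitative results are the data-rate theorems. A constant-acceleration trajectory has nine coordinates, so by [9] an error of order $2^{-\lambda t}$ needs $9\lambda$ bits per frame. Any higher bit rate suffices when the encoder can be designed freely. A body-fixed camera is not such an encoder. The vehicle can select its measurements only by moving, and accurate tracking leaves it less and less room to move.

The main contribution of this work is the exact rate under this restriction. Let the tracking error decay as $2^{-\lambda t}$ and the radius error as $2^{-\mu t}$, with time counted in frames. Under yaw, each pixel traces a circle of viewing directions. Let $s$ be the number of distinct such circles that cross the desired silhouette, and define

$$
\Phi_s(\lambda,\mu):=\begin{cases}\max\{9\lambda+4\mu,\ 10\lambda+\mu\}, & s=1,\\ 9\lambda+4\mu, & s\ge 2.\end{cases}\tag{1}
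$$

Under a nondegeneracy assumption, rates with $0\le\mu\le\lambda$ and $\Phi_s<1$ are achieved on an open set of targets (Theorem 1). Rates with $\Phi_s>1$ are achieved on at most a null set, and for $s=0$ even convergence is confined to a null set (Theorem 2).

The coefficient 10 comes from underactuation. Yawing one pixel reveals only two points of the silhouette, so a third requires a tilt. A tracking error $\varepsilon$ permits a tilt of order $\varepsilon^{1/3}$. One of the three components of the target trajectory must therefore be known to accuracy $\varepsilon^{4/3}$, and $3(4/3+1+1)=10$.

These results assume exact dynamics and error-free pixels. The construction is local, and its yaw keeps scanning. It borrows the zooming principle of [10] and the inflated volume bisection of Liu, Paes Leme and Schneider [11].

Section II fixes notation and Section III states the problem. Section IV constructs the controller, and Section V proves the matching bounds. Section VI gives an example and Section VII concludes.

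## II. PRELIMINARIES

The Euclidean norm is $\|\cdot\|$, the unit sphere is $\mathbb S^2$, and $e_1,e_2,e_3$ is the standard basis. The matrix $S(x)$ satisfies $S(x)y=x\times y$. The letter $C$ denotes positive constants that may change from line to line.

A *quadratic* is a scalar or vector polynomial in $t$ of degree at most two, and $\|Q\|_J$ is its supremum norm on an interval $J$. Let $J$ have length at least one. By the inequalities of Markov and Chebyshev, $\dot Q$ and $\ddot Q$ are bounded on $J$ by $C\|Q\|_J$, and $Q$ is bounded by $17\|Q\|_J$ on an adjacent interval of the same length. The volume of a set of quadratics is the Lebesgue measure of their coefficients.

## III. PROBLEM STATEMENT

### A. System Modeling

The time unit is the frame period. We use the vehicle model of [1] with bounded inputs:

$$
\ddot p_B=ge_3-\frac Tm Re_3,\qquad \dot R=RS(\omega),\qquad 0\le T\le T_{\max},\quad \|\omega\|\le\Omega, \tag{2}
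$$

where $0<\Omega<\infty$. The thrust axis is $z:=Re_3$.

The target is a closed ball of radius $r$. Its center $p_T$ is a quadratic with acceleration $a$. From outside the ball, it is seen with inertial bearing $b$ and angular radius $\theta$, where

$$y:=\frac{p_T-p_B}{r}=\frac{b}{\sin\theta}.$$

Fix references $b^*\in\mathbb S^2$ and $\theta^*\in(0,\pi/2)$, and let $y^*:=b^*/\sin\theta^*$. The desired vehicle position and the tracking error are

$$q:=p_T-ry^*,\qquad e:=q-p_B .$$

Since $y=y^*+e/r$, the pair $(b,\theta)$ tends to $(b^*,\theta^*)$ exactly when $e\to0$, and at the same rate. We identify a target with $\xi=(q,r)\in\mathbb R^9\times(0,\infty)$. With $f:=ge_3-a$, the error satisfies

$$\ddot e=\frac Tm z-f. \tag{3}$$

For $f\ne0$, the equilibrium thrust axis is $z^*(a):=f/\|f\|$.

### B. Binary Image Features

A camera is a finite nonempty set $\mathcal C\subset\mathbb S^2$ of pixel directions in the body frame. At each time $k=1,2,\dots$, pixel $c$ returns 1 if the ray from $p_B(k)$ in direction $\ell=R(k)c$ meets the target, and 0 otherwise. These bits form the $k$-th image.

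Put $u:=e/r$. When the vehicle is outside the target, the bit is 1 exactly when

$$G(\ell,u):=\ell^\top(y^*+u)-\sqrt{\|y^*+u\|^2-1}\ \ge\ 0 .$$

Expanding at $u=0$ gives

$$
G(\ell,u)=\sigma(\ell)+n(\ell)^\top u+H(u),\qquad
\sigma(\ell):=\frac{\ell^\top b^*-\cos\theta^*}{\sin\theta^*},\quad n(\ell):=\ell-\frac{b^*}{\cos\theta^*}. \tag{4}
$$

For every $\ell$ we have $n(\ell)^\top b^*\le1-1/\cos\theta^*<0$. Hence there is $u_0>0$ such that, on the ball $\|u\|\le u_0$, we have $\|y^*+u\|>1$ and

$$
|H|\le C\|u\|^2,\quad \|\nabla H\|\le C\|u\|,\quad \|\nabla_uG\|\le C,\quad b^{*\top}\nabla_uG\le-1/C. \tag{5}
$$

The desired *contour* is the circle $\Gamma:=\{\ell\in\mathbb S^2:\sigma(\ell)=0\}$. The *scan circle* of pixel $c$ about an axis $z$ is $\{\ell\in\mathbb S^2:\ell^\top z=c^\top e_3\}$. It consists of the directions that the pixel can reach by yaw.

**Assumption 1.** The acceleration $a$ is *regular*: $0<\|f\|<T_{\max}/m$, $z^*\neq\pm b^*$, and no scan circle about $z^*$ meets $\Gamma$ in exactly one point.

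The last two conditions exclude only finitely many angles between $z^*$ and $b^*$. For regular $a$, each scan circle either misses $\Gamma$ or crosses it transversally at two points. Let $s(a)$ be the number of distinct scan circles that cross. The regular accelerations form an open set on which $s$ is locally constant.

### C. Control Objective

A *controller* knows the initial state of the vehicle. It selects admissible inputs on $[k,k+1)$, and an estimate $\hat r_k$, as functions of the first $k$ images. These images therefore determine the vehicle trajectory on $[0,k+1]$. In particular, measuring the vehicle's own state would add no information.

**Problem 1.** A controller *achieves* the rates $\lambda>0$ and $\mu\ge0$ for a target if

$$\|e(t)\|=O(2^{-\lambda t}),\qquad |\hat r_k-r|=O(2^{-\mu k}). \tag{6}$$

Determine which rates one controller can achieve on a set of targets of positive volume.

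The case $\mu=0$ asks for tracking alone.

## IV. CONTROL DESIGN METHODOLOGY

By (4), a pixel aimed at the contour compares one component of $q(k)$ with a threshold set by the vehicle position. We first learn a scalar quadratic from such comparisons. We then schedule the comparisons and show that the vehicle can fly the schedule.

### A. Scalar Estimation

The following lemma adapts the volume argument of [11, Lemma 2.1] so that almost a full bit is gained per frame.

**Lemma 1.** Let $J$ have length $N\ge1$, let $0<\beta\le\delta$, and put $\zeta:=\beta/(36N^3)$. Let $P$ be an unknown scalar quadratic with $\|P-P_0\|_J\le\delta$, where $P_0$ is a known quadratic. Suppose that

$$M:=\lceil3\log_2(\delta/\zeta)\rceil+8\le N .$$

At each of $M$ consecutive integers $k\in J$, we choose a threshold $\gamma_k$ and receive a true statement, either $P(k)\ge\gamma_k-\zeta$ or $P(k)\le\gamma_k+\zeta$. Then thresholds with $|\gamma_k-P_0(k)|\le2\delta$ suffice to find a quadratic $\hat P$ with $\|\hat P-P\|_J\le\beta$.

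*Proof.* Let $\mathcal B$ be the unit ball of $\|\cdot\|_J$ in the three-dimensional space of scalar quadratics. Start with $K=P_0+2\delta\mathcal B$. At time $k$, let $\gamma_k$ be the median of $Q(k)$ for $Q$ uniform in $K$. According to the answer, intersect $K$ with $\{Q(k)\ge\gamma_k-2\zeta\}$ or with $\{Q(k)\le\gamma_k+2\zeta\}$. The set $K$ remains convex and contains $P+\zeta\mathcal B$.

Let $W$ be the length of the range of $Q(k)$ on $K$ before the cut. The two cones joining any section of $K$ to extreme points of $Q(k)$ lie in $K$, so the density of $Q(k)$ is at most $3/W$. If $W\ge12N\zeta$, the cut therefore keeps a fraction of the volume at most

$$\tfrac12+6\zeta/W\le\tfrac12(1+1/N).$$

If there are $M'$ such cuts, then $(\zeta/2\delta)^3\le3\cdot2^{-M'}$, which gives $M'\le M-3$.

Thus $W<12N\zeta$ at three distinct integer times. Any $\hat P$ in the final set is within $12N\zeta$ of $P$ at those times. Lagrange interpolation gives $\|\hat P-P\|_J\le3N^2\cdot12N\zeta=\beta$. ∎

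### B. Measurement Schedule

Fix a regular $a_0$ with $s=s(a_0)\ge1$, radius bounds $0<r_1<r_2$, and rates $0<\mu<\lambda$ with $\Phi_s(\lambda,\mu)<1$. Put

$$\kappa:=\max\{\mu,\lambda/3\}\ \text{ if } s=1,\qquad \kappa:=\mu\ \text{ if } s\ge2 .$$

Then $\mu\le\kappa<\lambda$ and $\Phi_s=9\lambda+\mu+3\kappa$.

Time is divided into epochs $J=[jN,(j+1)N]$, $j\ge0$. Epoch $j$ uses the scales

$$
\varepsilon:=\bar\varepsilon\,2^{-\lambda jN},\qquad \nu:=\bar\varepsilon^{1/2}2^{-\kappa jN},\qquad \eta:=r_2\,2^{-\mu jN},
$$

and primes denote their values in the next epoch. We choose the integer $N$ large first, and then $\bar\varepsilon$ small. In Sections IV-B and IV-C, constants do not depend on $N$, $j$ or $\bar\varepsilon$. In every epoch,

$$
\varepsilon/\nu\le\bar\varepsilon^{1/2},\qquad \nu/\eta\le\bar\varepsilon^{1/2}/r_2,\qquad\text{and, if } s=1,\quad \nu/\varepsilon^{1/3}\le\bar\varepsilon^{1/6}. \tag{7}
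$$

The controller holds estimates $\hat q$ and $\hat r$. Define

$$\Delta:=q-\hat q,\qquad \hat f:=ge_3-\ddot{\hat q},\qquad \hat z:=\hat f/\|\hat f\|.$$

Fix a pixel whose scan circle about $z^*(a_0)$ crosses $\Gamma$. For $\hat z$ near $z^*(a_0)$, its scan circle about $\hat z$ crosses $\Gamma$ at points $\ell_1,\ell_2$ that depend smoothly on $\hat z$. Write $n_i:=n(\ell_i)$.

We consider targets with $r\in[r_1,r_2]$ and $\|a-a_0\|\le\bar\varepsilon$, and maintain the following invariant. At the start of each epoch, the vehicle has the position and velocity of $\hat q$, its thrust axis is $\hat z$, and

$$
\|\Delta\|_J\le\varepsilon,\qquad \|n_1^\top\Delta\|_J\le\varepsilon\nu,\qquad |\hat r-r|\le\eta. \tag{8}
$$

The first bound keeps $\hat z$ within $C\bar\varepsilon$ of $z^*(a_0)$.

Two further directions are needed.

- If $s\ge2$, let $\ell_3$ be a point where a second scan circle about $\hat z$ crosses $\Gamma$. If $s=1$, choose $\ell_3\in\Gamma$ with $\|\ell_3-\ell_1\|=\nu'$. In both cases $h:=\|\ell_3-\ell_1\|\ge\nu'$.
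- Let $\ell_4$ lie on the first scan circle, with $\sigma(\ell_4)=\varepsilon$ and $\|\ell_4-\ell_1\|\le C\varepsilon$. It exists by transversality.

Each $\ell_i$ is the direction of a pixel in some attitude with thrust axis $\hat z$, except $\ell_3$ when $s=1$. In that case, rotate the attitude used for $\ell_1$ about $b^*$ until the pixel reaches $\ell_3$. This moves the thrust axis by at most $C\nu$.

A *query* at time $k$, with direction $\ell_i$ and threshold $|\gamma|\le C\varepsilon$, puts the vehicle in the corresponding attitude at the position $\hat q(k)+\gamma n_i/\|n_i\|^2$. By (4) and (5), the pixel returns the sign of

$$rG=r\sigma(\ell_i)+n_i^\top\Delta(k)-\gamma+O(\varepsilon^2). \tag{9}$$

An epoch contains four blocks of queries. Block $i\le3$ uses $\ell_i$ and applies Lemma 1 to $P_i:=n_i^\top\Delta$, with the following data.

| Block | $P_0$ | $\delta$ | $\beta$ | Frames |
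|---|---|---|---|---|
| 1 | $0$ | $\varepsilon\nu$ | $\varepsilon'\nu'/N$ | $3(\lambda+\kappa)N+O(\log N)$ |
| 2 | $0$ | $C\varepsilon$ | $\varepsilon'/N$ | $3\lambda N+O(\log N)$ |
| 3 | $\hat P_1$ | $2h\varepsilon$ | $h\varepsilon'/N$ | $3\lambda N+O(\log N)$ |

The prior bound in block 3 holds because $\|n_3-n_1\|=h$, so that

$$\|P_3-\hat P_1\|_J\le h\varepsilon+\varepsilon'\nu'/N\le2h\varepsilon .$$

In all three blocks $\zeta\ge\varepsilon\nu\,2^{-(\lambda+\kappa)N}/(36N^4)$. By (7), this exceeds the remainder in (9) when $\bar\varepsilon$ is small.

Block 4 bisects an interval containing $r$, starting from $[\hat r-\eta,\hat r+\eta]\cap[r_1,r_2]$. If $\rho$ is the current midpoint, query $\ell_4$ with $\gamma=\hat P_1(k)+\varepsilon\rho$. Then (9) becomes

$$rG=\varepsilon\,\big(r-\rho+O(\nu)\big).$$

Each query reduces the length $L$ of the interval to at most $L/2+C\nu$. After $\lceil\mu N\rceil+2$ queries the length is at most $\eta'/2+2C\nu$, which is at most $\eta'$ by (7). The final midpoint is the new $\hat r$.

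Insert $\lceil2\pi/\Omega\rceil+1$ idle frames before each block and at least two at the end. The schedule needs $\Phi_sN+O(\log N)$ frames, so it fits in the epoch for large $N$.

It remains to update $\hat q$. The vectors $n_2-n_1$ and $(n_3-n_1)/h$ are parallel to chords of $\Gamma$, and hence orthogonal to $b^*$. Their lengths are bounded below. So is the sine of the angle between them, which equals $\|\ell_2-\ell_3\|/(2\sin\theta^*)$ by the law of sines. Since $n_1^\top b^*$ is a nonzero constant, the matrix with rows

$$n_1^\top,\qquad n_2^\top,\qquad (n_3-n_1)^\top/h$$

has an inverse of norm at most $C$. Define $\hat\Delta$ by $n_i^\top\hat\Delta=\hat P_i$ for $i=1,2,3$. Each of the three rows applied to $\Delta-\hat\Delta$ is bounded by $2\varepsilon'/N$, because $h\ge\nu'$. Thus

$$\|\Delta-\hat\Delta\|_J\le C\varepsilon'/N .$$

The new estimate is $\hat q+\hat\Delta$. This changes $\hat z$, and hence $n_1$, by at most $C\varepsilon$. On the next epoch, the first two quantities in (8) are therefore at most

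$$17C\varepsilon'/N\qquad\text{and}\qquad 17\varepsilon'(\nu'+C\varepsilon)/N .$$

For large $N$ and then small $\bar\varepsilon$, these are at most $\varepsilon'$ and $\varepsilon'\nu'$. Hence (8) is restored.

### C. Input Generation

We realize the queries using the standard flatness of the multirotor [12]. At a query frame with prescribed attitude $R_k$, let $o_k$ be the prescribed offset from $\hat q(k)$, and let $\Lambda_k:=\|\hat f\|(\hat z-R_ke_3)$. At all other integer times, set both to zero. Then $\|o_k\|\le C\varepsilon$ and $\|\Lambda_k\|\le C\nu$, and $\Lambda_k=0$ if $s\ge2$.

Fix a smooth function $\psi$ on $[0,1]$ that equals 0 near 0 and 1 near 1. Fix a smooth $\chi$, supported in $[-\frac12,\frac12]$, that equals $t^2/2$ near 0. Set $p_B=\hat q+o$, where on $[k,k+1]$

$$
o(t):=o_k+(o_{k+1}-o_k)\,\psi(t-k)+\varepsilon^{2/3}\sum_{i=k}^{k+1}\Lambda_i\,\chi\!\Big(\frac{t-i}{\varepsilon^{1/3}}\Big).
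$$

On the last unit interval of the epoch, use instead $o(t):=\psi(t-k)\hat\Delta(t)$. The resulting path is smooth, and its restriction to $[k,k+1]$ depends only on the first $k$ images. By (7),

$$
\|o\|\le C\varepsilon,\qquad \|\dot o\|+\|\ddot o\|\le C\nu,\qquad \|o^{(3)}\|\le C\bar\varepsilon^{1/6}. \tag{10}
$$

Put $F:=\hat f-\ddot o$ and $T:=m\|F\|$. For small $\bar\varepsilon$, we have $0<T<T_{\max}$. At a query frame, $F=\|\hat f\|R_ke_3$.

Let $U(z)$ be the rotation of least angle that takes $\hat z$ to $z$. The matrix $U(R_ke_3)^{-1}R_k$ has third column $\hat z$ and is constant within each block. Let $\bar R(t)$ start at the attitude with which the epoch begins and take these values during the blocks. It moves between them by yawing at rate at most $\Omega/2$ during the idle frames. Define

$$R(t):=U\big(F/\|F\|\big)\,\bar R(t).$$

By (10), $\|\omega\|\le\Omega/2+C\bar\varepsilon^{1/6}\le\Omega$. This motion solves (2) and performs every query. It ends with the position, velocity and thrust axis of $\hat q+\hat\Delta$, which completes the invariant.

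**Theorem 1.** Let $a_0$ be regular with $s=s(a_0)\ge1$, let $0<r_1<r_2$, and let the vehicle start with $R(0)e_3=z^*(a_0)$. Suppose that $\lambda>0$, $0\le\mu\le\lambda$ and $\Phi_s(\lambda,\mu)<1$. Then there are $\delta_0>0$ and a controller that achieves $(\lambda,\mu)$, with uniform constants, for all targets with

$$
r\in[r_1,r_2],\qquad \|e(0)\|+\|\dot e(0)\|+\|a-a_0\|\le\delta_0 .
$$

The controller reads one pixel if $s=1$ and two pixels otherwise. The vehicle never touches the target, and $\dot e\to0$ exponentially. The target velocity and acceleration are estimated with error $O(2^{-\lambda t})$.

*Proof.* Increasing the rates slightly, we may assume that $0<\mu<\lambda$. Initialize

$$\hat q(t)=p_B(0)+\dot p_B(0)t+a_0t^2/2,\qquad \hat r=r_1,$$

and take $\delta_0=\bar\varepsilon^2/N^2$. Then $\|\Delta\|_{[0,N]}\le\bar\varepsilon^2$. The invariant holds in the first epoch, and hence in all of them.

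By (8) and (10), $\|e\|\le C\varepsilon$ and $|\hat r-r|\le\eta$ throughout each epoch, which gives (6). For small $\bar\varepsilon$ we have $\|e\|\le ru_0$, which excludes contact. The remaining claims follow from (10) and $\|\dot\Delta\|_J+\|\ddot\Delta\|_J\le C\varepsilon$. ∎

**Remark 1.** The visibility constraint $|b^\top z|\le\cos\varphi$ of [1] holds at all times if it is strict at $(b^*,z^*(a_0))$ and $\bar\varepsilon$ is small. Indeed, both vectors stay within $C\bar\varepsilon^{1/2}$ of these values.

**Remark 2.** No global version of Theorem 1 holds. Fix $p_T(0)$, $a$ and $r$, and consider the trajectory flown when all images are dark. The initial target velocities detected by a given pixel at frame $k$ lie in a cylinder of radius $r/k$. Within a ball of radius $L$, all these cylinders together have volume $O(L)$. For large $L$, most targets are therefore never seen.

## V. CONVERGENCE RATE LIMITS

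We now fix an arbitrary camera, initial vehicle state and controller. The proof compares two facts. A typical target cannot come very close to changing a pixel's bit. Fast convergence requires that it does.

### A. Tilt Constraint

The first estimate is of Landau–Kolmogorov type.

**Lemma 2.** If $f\ne0$ and $\|e\|\le\varepsilon\le1$ on $[t,t+1]$, then

$$\|z(t)-z^*\|\le\frac{2\,(16+\Omega T_{\max}/m)}{\|f\|}\,\varepsilon^{1/3}.$$

*Proof.* Let $\tau=\varepsilon^{1/3}/2$. The quotient $(e(t+2\tau)-2e(t+\tau)+e(t))/\tau^2$ has norm at most $16\varepsilon^{1/3}$. It is a weighted average of $\ddot e$ over $[t,t+2\tau]$, where $z$ moves by at most $\Omega\varepsilon^{1/3}$. By (3), the corresponding average $\bar T\ge0$ of $T/m$ satisfies

$$\|\bar Tz(t)-f\|\le(16+\Omega T_{\max}/m)\,\varepsilon^{1/3}.$$

Finally, $\|f\|\,\|z(t)-z^*\|\le\big|\|f\|-\bar T\big|+\|\bar Tz(t)-f\|\le2\|\bar Tz(t)-f\|$. ∎

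### B. Counting Image Sequences

Suppose that $(\lambda,\mu)$ is achieved on a set of positive volume of targets with regular acceleration and a given value of $s$. In this section we write

$$\varepsilon_k:=2^{-\lambda k},\qquad\eta_k:=2^{-\mu k}.$$

For a fixed pose and time, the targets that light a given pixel form a closed convex set, defined by $\operatorname{dist}(q(k)+ry^*,\text{ray})\le r$. Only finitely many poses are possible up to any given frame. Each image is thus a Borel function of $\xi$, locally constant outside a closed null set.

For distinct pixels $c,c'$, at most two unit vectors $v$ satisfy $c^\top v=c'^\top v=\cos\theta^*$. Let $E$ be the finite set of values $e_3^\top v$ over all such pairs and vectors. The targets with $b^{*\top}z^*\in E$ form a null set. By countable decomposition, we can choose a compact set $A$ of positive volume, among the targets under consideration, on which (6) holds with uniform constants and $b^{*\top}z^*\notin E$. Constants may now depend on $A$.

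Consider $v=R(k)^\top b^*$. By Lemma 2, for large $k$ the number $e_3^\top v=z(k)^\top b^*$ stays a fixed distance from $E$, uniformly on $A$. By compactness, there is $\sigma_0>0$ such that all pixels except at most one satisfy $|\sigma(R(k)c)|\ge\sigma_0$. For large $k$, the bits of those pixels are given by the sign of $\sigma$, because $e(k)\to0$ uniformly. They are therefore determined by the preceding images.

Choose $k_0$ so that this holds, and $\|e(k)\|/r\le u_0/2$, for all $k>k_0$. Shrink $A$, keeping it compact and of positive volume, so that the first $k_0$ images are constant on an open ball containing $A$.

A *$k$-cell* is the set of targets in $A$ that produce a given sequence of the first $k$ images. We have shown that there are at most $2^k$ such cells. Two targets in one $k$-cell share $\hat r_k$ and the vehicle trajectory on $[0,k+1]$. Thus, for a fixed constant $C_0$,

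$$
\|q-q'\|_{[k,k+1]}\le C_0\varepsilon_k,\qquad |r-r'|\le C_0\eta_k. \tag{11}
$$

Shifting the time origin preserves the volume of a set of quadratics, so each cell has volume at most $C\varepsilon_k^9\eta_k$. Since $A$ has positive volume,

$$9\lambda+\mu\le1. \tag{12}$$

### C. Pixel Margins

For $\xi\in A$ and $k>k_0$, define

$$G_{k,c}:=G\big(R(k)c,\ e(k)/r\big),\qquad d_k:=\min_{c\in\mathcal C}|G_{k,c}|.$$

We call $d_k$ the *margin* of frame $k$. Two observations will be used repeatedly.

**(O1)** Fix a pose and $r$. On any line parallel to $b^*$, the positions $q(k)$ with $\|e(k)\|\le ru_0$ and margin at most $\delta$ have total length at most $C\delta$. This follows from the last inequality of (5).

**(O2)** Perturb $\xi\in A$ slightly, keeping the poses generated by $\xi$. Suppose that each $G_{j,c}$ with $k_0<j\le k$ is either unchanged or changed by less than its absolute value. Then the perturbed target generates the same first $k$ images in closed loop, by induction on the frame.

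**Lemma 3.** If $\alpha>0$ and $6\lambda+\mu+3\alpha>1$, then $\inf_{k>k_0}2^{\alpha k}d_k>0$ for almost every $\xi\in A$.

*Proof.* By (O1), each $d_k$ is positive almost everywhere. By the Borel–Cantelli lemma, it suffices to show that the sets $\{d_k\le2^{-\alpha k}\}$ have summable volumes.

Take $k$ large and put $\delta=2^{-\alpha k}$. Call a frame $j$ with $k_0<j<k$ *close* if $d_j\le k^6\delta$. We split the set $\{d_k\le\delta\}$ into two parts.

*At least two close frames.* Fix two such frames $i<j$ and a $k$-cell. Use $(q(i),q(j),q(k),r)$ as coordinates. Their Jacobian is the cube of a nonzero integer Vandermonde determinant, so it is at least one in absolute value.

By (11) and polynomial extrapolation, each of the three positions lies in a ball of radius $Ck^2\varepsilon_k$. For fixed $r$, (O1) confines each of them to a set of volume $Ck^{10}\varepsilon_k^2\delta$. The radius lies in an interval of length $C\eta_k$. Summing over cells and pairs $(i,j)$ bounds the volume of this part by

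$$Ck^{32}\,2^k\varepsilon_k^6\,\eta_k\,\delta^3=Ck^{32}\,2^{(1-6\lambda-\mu-3\alpha)k},$$

which is summable.

*At most one close frame.* For $k_0<i<k$, let $B_i\subset A$ be the set where $d_k\le\delta$ and no frame other than possibly $i$ is close. Consider the direction $v:=((t-i)b^*,0)$ in target space. Its norm is at most $k$.

Let $\xi\in B_i$ and $|\tau|\le k^4\delta$. Passing to $\xi+\tau v$ leaves the target at frame $i$ unchanged. At every other frame $j$ with $k_0<j<k$, it changes $G_{j,c}$ by at most $Ck^5\delta<k^6\delta$. By (O2), the pose at frame $k$ is unchanged. Meanwhile $q(k)$ moves by $(k-i)\tau b^*$. By (O1), the values $|\tau|\le k^4\delta$ with $\xi+\tau v\in B_i$ have total length at most $C\delta$.

Divide any line parallel to $v$ into segments of parameter length $k^4\delta$. Each has Euclidean length at most $k^5\delta\le1$, and $B_i$ fills at most a fraction $Ck^{-4}$ of it. Since $A$ is bounded, Fubini's theorem gives $\operatorname{vol}B_i\le Ck^{-4}$. The union over $i$ has volume at most $Ck^{-3}$, which is summable. ∎

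### D. Optimality

**Theorem 2.** Fix any finite binary camera, any initial vehicle state and any controller. Among the targets with regular acceleration, the following sets have zero volume:

1. those with $s(a)=0$ for which $e(t)\to0$;
2. those with $s(a)=s$ for which $(\lambda,\mu)$ is achieved, whenever $s\ge1$, $\lambda>0$, $\mu\ge0$ and $\Phi_s(\lambda,\mu)>1$.

*Proof.* Suppose that $s(a)=0$ and $e\to0$. Lemma 2 gives $z\to z^*$, so all the numbers $|\sigma(R(k)c)|$ are eventually bounded away from zero. From some frame on, the image is given by their signs, which are determined by the earlier images. Only countably many infinite image sequences have this property. Each determines one vehicle trajectory, which can converge to at most one quadratic $q$. This proves part 1.

For part 2, suppose that the set has positive volume, and construct $A$ as in Section V-B. Almost every point of a measurable set is a limit of other points of the set along any fixed direction. This follows from Fubini's theorem, since a subset of a line has only countably many isolated points.

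*The case $9\lambda+4\mu>1$.* By (12), $\mu>0$. Choose $\alpha\in(\lambda,\lambda+\mu)$ with $6\lambda+\mu+3\alpha>1$. Choose $\xi=(q,r)\in A$ that satisfies Lemma 3 and for which $(q,r+\tau)\in A$ for arbitrarily small $\tau\ne0$. Constants may now depend on $\xi$.

For such a $\tau$, let $k$ be the least integer with $C_0\eta_k<|\tau|$. Then $|\tau|\le C\eta_k$, and $k\to\infty$ as $\tau\to0$. At a frame $j$ with $k_0<j\le k$, changing the radius changes $e(j)/r$, and hence $G_{j,c}$, by at most $C\eta_k\varepsilon_j$. Relative to $d_j$, this is at most

$$C\,2^{-\mu k+(\alpha-\lambda)j}\le C\,2^{-(\lambda+\mu-\alpha)k},$$

which is less than one for small $\tau$. By (O2), both targets lie in one $k$-cell. This contradicts (11).

*The case $s=1$ and $10\lambda+\mu>1$.* Choose $\alpha\in(\lambda,4\lambda/3)$ with $6\lambda+\mu+3\alpha>1$. By Fubini's theorem, there is an acceleration $a$ for which the targets in $A$ satisfying Lemma 3 form a slice of positive seven-dimensional measure.

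Let $\ell_1,\ell_2$ be the two points where the unique crossing scan circle about $z^*(a)$ meets $\Gamma$. Let $w$ be a unit vector orthogonal to $n(\ell_1)$ and $n(\ell_2)$. For every pixel $c$ and every $\ell\in\mathbb S^2$,

$$|n(\ell)^\top w|\le C\big(|\sigma(\ell)|+|\ell^\top z^*-c^\top e_3|\big). \tag{13}$$

To see this, note that the right side can vanish only at $\ell_1$ and $\ell_2$. Where it does, transversality makes its two functions local coordinates on $\mathbb S^2$, and the left side is Lipschitz and vanishes too. Compactness gives the bound elsewhere.

Choose $\xi=(q,r)$ in this slice such that $(q+\tau w,r)\in A$ for arbitrarily small $\tau\ne0$. Let $k$ be the least integer with $C_0\varepsilon_k<|\tau|$, so that $|\tau|\le C\varepsilon_k$.

For $k_0<j\le k$ and $\ell=R(j)c$, we have $c^\top e_3=\ell^\top z(j)$. Lemma 2 and (4) give

$$|\ell^\top z^*-c^\top e_3|\le C\varepsilon_j^{1/3},\qquad |\sigma(\ell)|\le|G_{j,c}|+C\varepsilon_j .$$

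By (4), (5) and (13), the translation by $\tau w$ changes $G_{j,c}$ by at most

$$C|\tau|\big(|n(\ell)^\top w|+\varepsilon_j\big)\le C\varepsilon_k\big(|G_{j,c}|+\varepsilon_j^{1/3}\big).$$

By Lemma 3, the ratio of this change to $|G_{j,c}|$ is at most

$$C\varepsilon_k+C\,2^{-\lambda k+(\alpha-\lambda/3)j}\le C\varepsilon_k+C\,2^{-(4\lambda/3-\alpha)k},$$

which is less than one for small $\tau$. Again (O2) places both targets in one $k$-cell, contradicting (11). ∎

The bound $1/9$ extends to other digital features, such as bounding boxes rounded to the pixel grid of a finite image.

**Proposition 1.** Replace the camera by any semialgebraic map from $Y=R^\top y\in\mathbb R^3$ to a finite set. For all but finitely many $\theta^*$, no controller achieves a rate $\lambda>1/9$ on a set of targets of positive volume.

*Proof.* A compact semialgebraic set has a semialgebraic triangulation compatible with any finite family of semialgebraic subsets [13, Theorem 9.2.1]. Identify $\mathbb R^3$ semialgebraically with the interior of a closed ball, and apply this to the level sets of the map. The skeleta give closed semialgebraic sets $Z_1\subset Z_2\subset\mathbb R^3$, of dimensions at most one and two. Each point outside $Z_1$ has a neighborhood in which the map takes at most two values off $Z_2$.

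For all but finitely many $\theta^*$, the set $Z_1$ meets the sphere $\|Y\|=1/\sin\theta^*$ in finitely many points. Let $E$ be the set of their values $e_3^\top Y\sin\theta^*$. Discard the null set of targets with $f=0$, with $b^{*\top}z^*\in E$, or with $Y(k)\in Z_2$ for one of the countably many possible frames and poses. Choose a compact set $A$ of positive volume, with uniform constants in (6), among the remaining tracked targets.

By Lemma 2, for large $k$ the points $R(k)^\top y^*$ stay in a compact set disjoint from $Z_1$. Also, $Y(k)$ is within $C\varepsilon_k$ of $R(k)^\top y^*$. Each sufficiently long image sequence therefore has at most two continuations on $A$. There are at most $C2^k$ cells, and (11) again gives (12). ∎

## VI. NUMERICAL EXAMPLE

Consider the reference and target acceleration used in [1]: $b^*\approx-e_1$, $\theta^*=0.125$ rad and $a=(-0.01,0.01,0)$ m/s². The reference bearing is within about $10^{-3}$ rad of the plane orthogonal to $z^*$. A pixel's scan circle thus crosses the contour if its elevation in the body frame is smaller in magnitude than about $0.12$ rad.

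The table lists the infimal number of frames per halving of the error, for initial conditions close enough to the reference. Its entries follow from Theorems 1 and 2, and no simulation is involved.

| Camera | $s$ | Tracking alone ($\mu=0$) | Tracking and radius ($\mu=\lambda$) |
|---|---|---|---|
| One pixel at elevation $0.2$ rad | $0$ | impossible | impossible |
| One pixel along the body $x$-axis | $1$ | 10 | 13 |
| Pixels at elevations $0$ and $0.05$ rad | $2$ | 9 | 13 |
| Any finite array containing these two | $\ge2$ | 9 | 13 |

## VII. CONCLUSION

In the noise-free model, the tracking task of [1] can be solved locally and exponentially from one suitably placed binary pixel, while also recovering the radius and acceleration of the target. For $\mu\le\lambda$, the curve $\Phi_s(\lambda,\mu)=1$ separates the achievable rates from the impossible ones. Any finite increase in resolution improves the asymptotic tracking rate of such a pixel by a factor of at most $10/9$.

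These statements concern exponents. They do not limit what higher resolution can do for transients, regions of attraction or noise rejection. Achievability on the curve $\Phi_s=1$, the exact trade-off for $\mu>\lambda$, and the case of noisy pixels remain open.
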